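# Sharp limits on the suppression of synchronous spiking by charge-balanced currents in an excitatory–inhibitory mean-field model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast sinusoidal current applied to the inhibitory population can stop collective oscillations in an excitatory–inhibitory network of quadratic integrate-and-fire neurons, but it leaves a ripple in the excitatory firing rate. For the exact mean-field equations, we determine how much other waveforms can gain. We consider all bounded zero-mean currents, periodic or not, that eventually hold the excitatory rate within $\rho$ of the level set by a constant current $\delta>0$. As $\rho\to0$ at fixed $\delta$, the $L^p$ mean of such a current is at least of order $\rho^{-\min(1/3,\,1-1/p)}$. When the corresponding resting state is linearly stable, periodic currents with stable responses attain this order, and we find three sharp constants. The sinusoid is asymptotically optimal in power for a given standard deviation of the rate. Its peak amplitude can be reduced by the factor $(15/32)^{1/3}$, and no further. Its mean absolute current, which diverges, can be reduced to $2\delta$, at the price of a diverging charge per pulse.

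## I. Introduction

Excessive neuronal synchrony accompanies Parkinson's disease and is a target of electrical stimulation [1]. To protect tissue and electrodes, the stimulating current must carry no net charge [2]. Its peak value, its power and the charge it moves per unit time should also be small.

Networks of quadratic integrate-and-fire (QIF) neurons are well suited to the study of these requirements, since they have exact mean-field equations [3]. Pyragas, Fedaravičius and Pyragienė [4] used these equations for coupled excitatory (E) and inhibitory (I) populations. Extending a single-neuron argument [5], they showed by averaging that a fast current $a\cos\omega t$ applied to the I population acts like the constant current $\delta=a^2/2\omega^2$. This can stabilize the resting state. A higher frequency leaves a smaller residual oscillation but needs a proportionally larger amplitude. It is natural to ask whether another waveform avoids this trade-off.

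Waveforms have been optimized for spike timing [6], entrainment [7] and desynchronization [8,9] in phase descriptions, and numerically for populations of theta neurons [10]. Lazarus and Trélat [11] found the optimal periodic stiffness that stabilizes a linear oscillator. Closest to our question, Ruan *et al.* [12] proved that charge-balanced inputs cannot hold a discrete-time linear system without eigenvalue 1 at a nonzero state, and they optimized periodic orbits instead. In the QIF network the nonlinearity does allow the mean state to be displaced. We know of no earlier bound, valid for all waveforms, on the cost of doing so with a small residual oscillation.

Here we prove such bounds and show that they are sharp. The table compares the sinusoid with the optimum for stimulation of the I population. It refers to a fixed, linearly stable resting state with $\delta>0$, in the limit where the ripple $\rho$ of the excitatory rate tends to zero. The quantity $\sigma$ is the standard deviation of that rate, and $K$ is defined in Eq. (3).

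| Cost | Sinusoid of Ref. [4] | Optimum |
|---|---|---|
| Peak current | $(4K\delta^2/\rho)^{1/3}$ | $(15K\delta^2/8\rho)^{1/3}$ |
| Root-mean-square current | $(K\delta^2/\sigma)^{1/3}$ | $(K\delta^2/\sigma)^{1/3}$ |
| $L^p$ mean, $p\ge3/2$ | order $\rho^{-1/3}$ | order $\rho^{-1/3}$ |
| $L^p$ mean, $1<p<3/2$ | order $\rho^{-1/3}$ | order $\rho^{-(1-1/p)}$ |
| Mean absolute current | order $\rho^{-1/3}$ | $2\delta$ |

Section II defines the model and the costs. Section III describes the dynamics at small ripple. The lower bounds are proved in Sec. IV, and currents that attain them are constructed in Sec. V. Section VI discusses the results.

## II. The model

### A. Mean-field equations and resting states

With time in units of the membrane time constant, the equations of Ref. [4] are

$$
\begin{aligned}
\dot r_E&=\Delta_E/\pi+2r_Ev_E,\\
\dot v_E&=\bar\eta_E+v_E^2-\pi^2r_E^2-J_{IE}r_I,\\
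\dot r_I&=\Delta_I/\pi+2r_Iv_I,\\
\dot v_I&=\bar\eta_I+v_I^2-\pi^2r_I^2+J_{EI}r_E-J_{II}r_I+I(t).
\end{aligned}\tag{1}
$$

Here $r_{E,I}>0$ are the firing rates and $v_{E,I}$ are the mean potentials. We assume only that $\Delta_{E,I},J_{EI},J_{IE}>0$ and $J_{II}\ge0$. We write $w_j=v_j+i\pi r_j$ for $j=E,I$.

Let $F_j(r)=\pi^2r^2-\Delta_j^2/(2\pi r)^2$. Under a constant current $I=\delta$, a fixed point satisfies $v_j^*=-\Delta_j/(2\pi r_j^*)$ and

$$
F_E(r_E^*)=\bar\eta_E-J_{IE}r_I^*,\qquad
\delta=F_I(r_I^*)+J_{II}r_I^*-J_{EI}r_E^*-\bar\eta_I. \tag{2}
$$

The first equation makes $r_E^*$ a bounded decreasing function of $r_I^*>0$. The second then makes $\delta$ increase from $-\infty$ to $\infty$. Thus each $\delta$ has exactly one resting state $x^*$, which depends smoothly on $\delta$, and $dr_E^*/d\delta<0$. We denote its Jacobian matrix by $\mathcal J$ and put

$$
K=4J_{IE}\,r_E^*\,r_I^*. \tag{3}
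$$

### B. Ripple and cost of stimulation

A *charge-balanced current* is a bounded measurable function with $T^{-1}\int_0^TI\,dt\to0$. Its bound may be arbitrarily large. A *$\rho$-regime at $\delta$* is such a current together with a solution of Eqs. (1) on $[0,\infty)$ for which

$$
|r_E(t)-r_E^*|\le\rho\quad\text{for all sufficiently large }t. \tag{4}
$$

The number $\delta$ only labels the target rate. The applied current has zero mean.

We measure the current by

$$
\|I\|_p=\limsup_{T\to\infty}\Big(\frac1T\int_0^T|I|^p\,dt\Big)^{1/p},\qquad
\|I\|_\infty=\operatorname{ess\,sup}|I|,\qquad
q=\sup_{t_1,t_2}\Big|\int_{t_1}^{t_2}I\,dt\Big|.
$$

We call $q$ the charge swing. Following Ref. [4], we also use the standard deviation $\sigma$ of $r_E$, taken here as the lower limit of the standard deviation over $[0,T]$.

Below, $\rho$ is small. The constants $c,C>0$ and the terms $O(\cdot)$ and $o(1)$ do not depend on the current or the solution. They may depend on the network parameters and on $p$. They are uniform for $\delta$ in a compact set, which in Theorem 1 must lie in $(0,\infty)$.

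## III. Network dynamics at small ripple

Throughout this section we consider a $\rho$-regime at some $\delta\in\mathbb R$, at times at least two units after Eq. (4) has begun to hold. Put

$$
y=r_I/r_I^*,\qquad v=v_I,\qquad \gamma=-2v_I^*>0,\qquad V=v+\gamma/2.
$$

The inhibitory equations become

$$
\dot y=\gamma+2yv,\qquad \dot v=v^2-\gamma^2/4-\delta+I-R, \tag{5}
$$

where

$$
R=\beta_2(y^2-1)+\beta_1(y-1)-J_{EI}(r_E-r_E^*),\qquad \beta_2=(\pi r_I^*)^2,\quad \beta_1=J_{II}r_I^*.
$$

For the E population we use the Ermakov-type variable $\psi=(r_E^*/r_E)^{1/2}$, for which $v_E=-\dot\psi/\psi+v_E^*\psi^2$. Let $b=J_{IE}r_I^*$ and $f=(\psi-1)/b$. The excitatory equations are equivalent to

$$
\psi\,(y-1)=\ddot f+\frac{d}{dt}G(f)+H(f), \tag{6}
$$

with

$$
G=-\frac{4v_E^*}{3b}(\psi^3-1),\qquad H=\frac{\psi}{b}\big[F_E(r_E^*)-F_E(r_E^*\psi^{-2})\big].
$$

Both functions are smooth near $f=0$ and vanish there. Moreover,

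$$
f=-\frac2K(r_E-r_E^*)\,[1+O(\rho)]. \tag{7}
$$

### A. Bounds on the inhibitory population

A nearly constant excitatory rate first of all fixes the inhibitory spike count.

**Lemma 1.** *We have $|v_E-v_E^*|\le C\rho^{1/2}$. For every time interval $U$,*

$$
\Big|\int_U(y-1)\,dt\Big|\le C(\rho^{1/2}+\rho|U|).
$$

*Proof.* Let $\Pi=\dot f+G(f)$ and $k=\rho^{1/2}$. Since $y>0$, Eq. (6) gives $\dot\Pi\ge-2$. Hence

$$
\int_{t-k}^t\Pi-k^2\le k\,\Pi(t)\le\int_t^{t+k}\Pi+k^2.
$$

Both integrals are $O(\rho)$ because $f=O(\rho)$. Thus $\Pi$, $\dot f$ and $v_E-v_E^*$ are $O(\rho^{1/2})$. Now integrate Eq. (6) over $U$ and use $\psi=1+O(\rho)$ and $y>0$. ∎

Next, a large value of $|w_I|$ forces a volley of inhibitory spikes unless a comparable charge is injected nearby in time.

**Lemma 2.** *There is a constant $\kappa\in(0,1/2)$ with the following property. If $0<\ell\le\kappa$ and $\ell\,|\int_t^{t+s}I|\le\kappa$ for all $|s|\le\ell$, then $|w_I|\le10/\ell$ on $[t-\ell/10,\,t+\ell/10]$.*

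*Proof.* We have $\dot w_I=w_I^2+\dot P$, where

$$
P=\int_t^{t+s}(\bar\eta_I+i\Delta_I+J_{EI}r_E-J_{II}r_I+I)\,dt'.
$$

By Lemma 1, $\ell|P|\le C\kappa$ for $|s|\le\ell$, with $C$ independent of $\kappa$. Put $\chi=\exp(-\int_t^{t+s}w_I)$ and $\xi=\ell(w_I-P)\chi$. In the variable $\theta=s/\ell$,

$$
\chi'=-\xi-\ell P\chi,\qquad \xi'=\ell P(\xi+\ell P\chi).
$$

With $z=\ell w_I(t)$, Gronwall's inequality gives

$$
|\chi-1+\theta z|+|\xi-z|\le C\kappa(1+|z|),\qquad|\theta|\le1. \tag{8}
$$

Suppose that $|z|\ge4$. For small $\kappa$, Eq. (8) gives $|\chi(\pm1)\pm z|\le|z|/2$. The argument of $\chi$ therefore changes by at least $2\pi/3$ over $[-1,1]$. But the modulus of this change is $\pi\int_{t-\ell}^{t+\ell}r_I\le C(\kappa+\rho^{1/2})$, a contradiction for small $\kappa$ and $\rho$.

Hence $|z|<4$. For $|\theta|\le1/10$ and small $\kappa$, Eq. (8) now gives $|\chi|\ge1/2$ and $\ell|w_I|\le|\xi/\chi|+\ell|P|\le10$. ∎

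We measure the local strength of the current by

$$
m(t)=1+\sup_{0<k\le1}\frac1{2k}\int_{t-k}^{t+k}|I|\,dt'.
$$

The following estimate is a nonlinear counterpart of the pointwise interpolation inequalities of Maz'ya and Shaposhnikova [13].

**Lemma 3.** *At every time,*

$$
|y-1|\le C(\rho m)^{1/2},\qquad V^2\le C\,m\,\min\{1,(\rho m)^{1/2}\}.
$$

*Proof.* Fix $t$ and write $m=m(t)$. Lemma 2 applies with $\ell=\kappa m^{-1/2}$. With $\ell'=\ell/10$, it gives $|v|\le1/\ell'\le Cm^{1/2}$ on $U=[t-\ell',t+\ell']$.

Since $\dot y\ge2vy$, we have $y\ge e^{-2}y(t)$ on the right half of $U$. Lemma 1 then yields $y(t)\le C[1+(\rho m)^{1/2}]$. This proves both claims when $\rho m\ge(\kappa/10)^4$.

Otherwise $k=(\rho/m)^{1/4}\le\ell'$. On $U$, Eqs. (5) give successively

$$
y\le C,\qquad |\dot y|\le Cm^{1/2},\qquad |\ddot y|=|2\dot yv+2y\dot v|\le C(m+|I|).
$$

Therefore

$$
|y(t+s)-y(t)-s\dot y(t)|\le Ck^2m,\qquad|s|\le k.
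$$

Choose $\varphi_0,\varphi_1\in C_c^\infty(-1,1)$ whose zeroth and first moments are $(1,0)$ and $(0,1)$, respectively. Integrate Eq. (6) against $k^{-1}\varphi_j(s/k)$. After integration by parts, the right side is $O(\rho/k^2)$. Hence

$$
|y(t)-1|+k|\dot y(t)|\le C(k^2m+\rho/k^2)=2C(\rho m)^{1/2}.
$$

Finally, $2V=\dot y-2(y-1)v$ gives $|V|\le C\rho^{1/4}m^{3/4}$. ∎

### B. A balance law for arbitrary waveforms

Since $I$ is bounded, so are $y$ and $v$. The first of Eqs. (5) then keeps $y$ away from zero. Each regime therefore stays in a compact subset of the phase space.

We write $\langle\cdot\rangle$ for time averages along a sequence $T_n\to\infty$ on which the averages we use converge. The time derivative of any $C^1$ function of the state has zero average.

The next lemma extends the relation $\delta=a^2/2\omega^2$ of Ref. [4] to all waveforms.

**Lemma 4.** *Let $\phi=\frac12\ln y$. As $\rho\to0$,*

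$$
\langle V^2\rangle\to\delta,\qquad \langle v^2\rangle\to\frac{\gamma^2}4+\delta,\qquad
\langle(y-1)^2\rangle\to0,\qquad\langle y^{-3/2}\rangle\to1.
$$

*Moreover, $\langle\phi^2+\dot\phi^2\rangle\le C$.*

*Proof.* Lemma 1 gives $\langle y\rangle=1+O(\rho)$. Averaging Eqs. (5) and using $\langle I\rangle=0$, we get

$$
\langle v^2\rangle=\gamma^2/4+\delta+\beta_2(\langle y^2\rangle-1)+O(\rho). \tag{9}
$$

On an interval of length $k=\rho^{1/4}$, let $\mu=\int y$, $Y=\max y$ and $\Sigma=\int v^2$. Lemma 1 gives $\mu=k[1+O(k)]$. Also,

$$
Y\le\frac\mu k+\int|\dot y|\le\frac\mu k+\gamma k+2\sqrt{Y\mu\Sigma}
\le\frac\mu k+\gamma k+kY+\frac{\mu\Sigma}{k}.
$$

Thus $\int y^2\le\mu Y\le k(1+Ck)(1+\Sigma)$. Summing over consecutive intervals gives

$$
\langle y^2\rangle\le(1+Ck)(1+k\langle v^2\rangle).
$$

Together with Eq. (9) and $\langle y^2\rangle\ge\langle y\rangle^2$, this proves the second and third limits.

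Since $v=\dot\phi-\gamma/(2y)$,

$$
\langle v\rangle=-\frac\gamma2\langle y^{-1}\rangle,\qquad
\langle v^2\rangle=\langle\dot\phi^2\rangle+\frac{\gamma^2}4\langle y^{-2}\rangle.
$$

So $\langle\dot\phi^2\rangle$ and $\langle y^{-2}\rangle$ are bounded, and hence so is $\langle\phi^2\rangle$. The set $\{y<1/2\}$ occupies a vanishing fraction of time. Using Hölder's inequality on this set and $|y^{-s}-1|\le C|y-1|$ outside it, we obtain $\langle y^{-s}\rangle\to1$ for $s=1$ and $s=3/2$. Therefore $\langle v\rangle\to-\gamma/2$ and $\langle V^2\rangle\to\delta$. ∎

## IV. Limits on suppression

### A. Stimulation of the inhibitory population

**Theorem 1.** *Fix $\delta>0$. As $\rho\to0$, every $\rho$-regime at $\delta$ satisfies the following bounds.*

*(a) $\|I\|_p\ge c\,\rho^{-\min(1/3,\,1-1/p)}$ for $1<p\le\infty$.*

*(b) $\|I\|_1\ge2\delta-o(1)$.*

*(c) $\sigma\,\|I\|_2^3\ge K\delta^2-o(1)$.*

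*(d) $\rho\,\|I\|_\infty^3\ge\frac{15}{8}K\delta^2-o(1)$.*

*(e) $\rho\,(1+q)^2\,\|I\|_1^3\ge c$.*

We use two published results. The first is the Hardy–Littlewood maximal theorem [14]. Applied to $I$ restricted to $[0,T+1]$, it gives, for all large $T$, all $\lambda>0$ and $1<p<\infty$,

$$
\langle m^p\rangle\le C(1+\|I\|_p^p),\qquad
\frac{|\{t\in[1,T]:m(t)>\lambda\}|}{T}\le\frac{C(1+\|I\|_1)}\lambda. \tag{10}
$$

The second is Ligun's inequality [15]. Let $E_n$ be the $n$th zero-mean periodic primitive of $\operatorname{sgn}\sin t$. For a $2\pi$-periodic function $u$ with Lipschitz $(n-1)$th derivative, $1\le j<n$ and $s\ge1$,

$$
\|u^{(j)}\|_{L^s}\le\frac{\|E_{n-j}\|_{L^s}}{\|E_n\|_\infty^{1-j/n}}\,\|u\|_\infty^{1-j/n}\,\|u^{(n)}\|_\infty^{j/n}.
$$

The mean square of $E_1$ is $\pi^2/12$, and $\|E_4\|_\infty=5\pi^4/384$. Taking $n=4$, $j=3$, $s=2$ and rescaling time, we obtain for any period

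$$
\big\langle (u^{(3)})^2\big\rangle^2\le\frac8{15}\,\|u\|_\infty\,\|u^{(4)}\|_\infty^3. \tag{11}
$$

*Proof of (a).* For $1<p\le3/2$, Lemma 3 gives $V^2\le C\rho^{p-1}m^p$. By Lemma 4 and Eq. (10),

$$
\delta/2\le C\rho^{p-1}(1+\|I\|_p^p).
$$

For $p>3/2$, use $\|I\|_p\ge\|I\|_{3/2}$.

*Proof of (b).* We may assume $\|I\|_1\le2\delta$. By Eq. (10), $m\le\rho^{-1/6}$ except during a fraction $O(\rho^{1/6})$ of the time. Outside this exceptional set, Lemma 3 gives $|V|\le C\rho^{1/8}$.

Let $\zeta(V)=\max(1-|V|,0)$. Multiply the equation

$$
\dot V=V^2-\gamma V-\delta+I-R
$$

by $\zeta(V)$ and average. The left side has zero average, and $\langle|R|\rangle\to0$ by Lemma 4. Hence $\langle\zeta(V)I\rangle=\delta+o(1)$. Charge balance now gives

$$
\langle|I|\rangle=2\langle\max(I,0)\rangle\ge2\langle\zeta(V)I\rangle=2\delta+o(1).
$$

*Proof of (c).* Choose the sequence $T_n$ so that it realizes $\sigma$. After changing $\delta$ by $O(\rho)$ and doubling $\rho$, we may assume $\langle r_E\rangle=r_E^*$. Equation (7) then gives $\langle f^2\rangle^{1/2}=(2\sigma/K)[1+O(\rho)]$.

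Put $N=\|I\|_2$, which tends to infinity by (a). Since $\langle v^2\dot v\rangle=0$, we may define

$$
D^2=\langle(\dot v-v^2)^2\rangle=\langle\dot v^2+v^4\rangle=\langle(\dot v+v^2)^2\rangle.
$$

Lemma 3 gives $|R|\le C(1+\rho m)$. Hence $D\le[1+o(1)]N$ by Eqs. (5) and (10).

Let $g=\gamma/y$, so that $v=\dot\phi-g/2$ and $\dot v=\ddot\phi+g\dot\phi$. We have $\langle g\dot\phi\ddot\phi\rangle=\langle g\dot\phi^3\rangle$ and $\langle g^3\dot\phi\rangle=0$. The terms cubic in $\dot\phi$ therefore cancel in $D^2$, leaving

$$
D^2=\Big\langle\ddot\phi^2+\dot\phi^4+\tfrac52g^2\dot\phi^2+\tfrac1{16}g^4\Big\rangle\ge\langle\ddot\phi^2\rangle. \tag{12}
$$

Next,

$$
\frac d{dt}(y^{1/2}v)=y^{1/2}(\dot v+v^2)+\frac\gamma2y^{-1/2}v,\qquad
\langle y^{-1/2}v\rangle=-\frac\gamma2\langle y^{-3/2}\rangle.
$$

With Lemma 4, these identities give

$$
\big\langle(1-y^{1/2})(\dot v+v^2)\big\rangle=\langle v^2\rangle-\frac{\gamma^2}4\langle y^{-3/2}\rangle=\delta+o(1).
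$$

The inequality $|\tanh(\phi/2)|\le|\phi|/2$ is equivalent to $(1-y^{1/2})^2\le\frac12(y-1)\phi$. By the Cauchy–Schwarz inequality,

$$
\delta^2-o(1)\le\tfrac12D^2\,\langle(y-1)\phi\rangle. \tag{13}
$$

Finally, multiply Eq. (6) by $\phi$, average and integrate by parts. Since $(y-1)\phi\ge0$, Eq. (12) and Lemma 4 give

$$
(1-C\rho)\langle(y-1)\phi\rangle\le\langle f\ddot\phi-G\dot\phi+H\phi\rangle\le\langle f^2\rangle^{1/2}(D+C).
$$

Substitution into Eq. (13) yields $\delta^2-o(1)\le[1+o(1)]\,\sigma N^3/K$.

*Proof of (d).* Let $a=\|I\|_\infty$, which tends to infinity by (a). We may assume $\rho a^3\le2K\delta^2$. Since $m\le1+a$, Lemmas 1 and 3 show that $|V|\le C$ and that $(r_E,v_E,r_I)$ tends uniformly to its resting value. Differentiation of Eqs. (1) gives

$$
\begin{aligned}
r_E^{(3)}&=R_3(r_E,v_E,r_I)-4J_{IE}r_Er_I\,v_I,\\
r_E^{(4)}&=R_4(r_E,v_E,r_I,v_I)-4J_{IE}r_Er_I\,I,
\end{aligned}\tag{14}
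$$

where $R_3$ and $R_4$ are polynomials. The first expression vanishes at $x^*$. Hence $u=(r_E^*-r_E)/K$ satisfies, uniformly in time,

$$
|u|\le\rho/K,\qquad u^{(3)}=V+o(1),\qquad|u^{(4)}|\le[1+o(1)]\,a.
$$

Equation (11) applies to $u$ even if $u$ is not periodic. To see this, take a cutoff $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\epsilon,1-\epsilon]$. Extend $\zeta(t/T_n)u(t)$ with period $T_n$. The terms containing derivatives of $\zeta$ are $O(1/T_n)$. Let $n\to\infty$ and then $\epsilon\to0$. With Lemma 4, we obtain

$$
\delta^2-o(1)\le[1+o(1)]\,\frac8{15}\,\frac{\rho a^3}K.
$$

*Proof of (e).* Assume $q<\infty$. Lemma 2 with $\ell=\kappa/(1+q)$ gives $|V|\le C(1+q)$. By Lemma 3, $|V|>s$ implies $m>c\rho^{-1/3}s^{4/3}$. Thus Lemma 4 and Eq. (10) give

$$
\frac\delta2\le\langle V^2\rangle\le C(1+\|I\|_1)\,\rho^{1/3}\int_0^{C(1+q)}s^{-1/3}\,ds.
$$

By (b), $1+\|I\|_1\le C\|I\|_1$, and the claim follows. ∎

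### B. Resting states accessible without feedback

The bounds above say nothing at $\delta=0$. We now show that, when the free resting state is unstable, an open-loop current cannot use this level without becoming arbitrarily sensitive to perturbations. Define the *gain* of a regime by

$$
\Gamma=\sup_{t\ge t_0\ge0}\left|\frac{\partial r_E(t)}{\partial v_E(t_0)}\right|,
$$

with the function $I(t)$ held fixed. It is the largest linear response of the excitatory rate to a weak kick.

**Theorem 2.** *Suppose that there are $\rho_n$-regimes at $\delta\in\mathbb R$ with $\rho_n\to0$ and bounded gains. Then $\delta\ge0$, and $\mathcal J$ has no eigenvalue with positive real part.*

*Proof.* Lemma 4 gives $\delta\ge0$.

Let a tilde mark a second solution driven by the same current. Put $W=\tilde w_E-w_E$ and $Z=(\tilde w_I-w_I)/y$. Equations (1) give exactly

$$
\begin{aligned}
\dot W&=W^2+2w_EW-\frac{J_{IE}}\pi\,y\operatorname{Im}Z,\\
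\dot Z&=yZ^2+\Big(2\pi i r_I^*y-\frac\gamma y\Big)Z-\frac{J_{II}}\pi\operatorname{Im}Z+\frac{J_{EI}}{\pi y}\operatorname{Im}W.
\end{aligned}\tag{15}
$$

Neither $I$ nor $v_I$ appears here. For $y=1$ and $w_E=w_E^*$, these are the equations for deviations from $x^*$ under the constant current $\delta$.

Fix $L>0$. By Lemma 4, each regime contains a late interval of length $L$ on which $\int v^2\le CL$. On this interval $\min y\le2$, by Lemma 1. Equations (5) then bound $\sup y$ and $\int\dot y^2$ independently of $n$. The functions $y$ are therefore equicontinuous on these intervals, and Lemma 1 forces $y\to1$ and $w_E\to w_E^*$ uniformly.

Passing to the limit in the linear part of Eqs. (15) gives $|[e^{s\mathcal J}]_{12}|\le\sup_n\Gamma_n$ for $0\le s\le L$. Since $L$ is arbitrary, the Laplace transform of this matrix element is analytic for $\operatorname{Re}\lambda>0$. That transform is

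$$
\frac{2r_E^*\,P_I(\lambda)}{P_E(\lambda)P_I(\lambda)+KJ_{EI}},
$$

where

$$
P_E=(\lambda-2v_E^*)^2+(2\pi r_E^*)^2,\qquad
P_I=(\lambda-2v_I^*)^2+(2\pi r_I^*)^2+2J_{II}r_I^*.
$$

The denominator is $\det(\lambda-\mathcal J)$. It has no root in common with $P_I$, because $KJ_{EI}\ne0$. Every eigenvalue is therefore a pole, which proves the claim. ∎

### C. Stimulation of the excitatory population

Acting directly on the E population is much more expensive, in every norm.

**Theorem 3.** *Move the charge-balanced current from the $v_I$ equation to the $v_E$ equation. Fix a level $r_E^*>0$, and let $\delta_E$ be the constant current on the E population that produces a fixed point with this rate. If Eq. (4) holds, then*

$$
\rho\,\|I\|_1\ge2r_E^*|\delta_E|-O(\rho).
$$

*Proof.* Use the variables of Sec. III about this fixed point. Now $\dot y=2yV-\gamma(y-1)$ and $\dot V=V^2-\gamma V-R$. Put $n(y)=\beta_2(y+1)+\beta_1$ and

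$$
\mathcal L=\frac{V^2}y+\int_1^y\frac{(s-1)\,n(s)}{s^2}\,ds\ge0.
$$

Differentiation gives

$$
\dot{\mathcal L}=-\frac\gamma{y^2}\big[(y+1)V^2+n(y)(y-1)^2\big]+\frac{2J_{EI}(r_E-r_E^*)V}y
\le-\gamma\beta_2\frac{(y-1)^2}y+\frac{J_{EI}^2\rho^2}\gamma.
$$

Average up to times $T_n$ at which $|\dot\psi|\le1$. Such times exist by the mean value theorem. We obtain $\langle(y-1)^2/y\rangle\le C\rho^2$. Hence $\langle y\rangle\le3$, and the Cauchy–Schwarz inequality gives $\langle|y-1|\rangle\le C\rho$.

Equation (6) now holds with $y-1$ replaced by $y-1-(I-\delta_E)/b$. Its average, together with $\langle I\rangle=0$, gives $\langle(\psi-1)I\rangle=\delta_E+O(\rho)$. The claim follows from $|\psi-1|\le\rho\,[1+O(\rho)]/(2r_E^*)$. ∎

## V. Stimulation protocols that reach the limits

We return to stimulation of the I population.

**Theorem 4.** *Let $\delta>0$, and let all eigenvalues of $\mathcal J$ have negative real parts. There are four families of periodic charge-balanced currents, with periodic responses whose ripple $\rho=\max|r_E-r_E^*|$ tends to zero:*

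*(a) sinusoids with $\sigma\|I\|_2^3\to K\delta^2$ and $\rho\|I\|_\infty^3\to4K\delta^2$;*

*(b) square waves with $\rho\|I\|_\infty^3\to\frac{15}8K\delta^2$;*

*(c) pulse trains with $\|I\|_p\le C\rho^{-(1-1/p)}$ for $1\le p\le3/2$, and $q\le C\rho^{-1/2}$;*

*(d) pulse trains with $\|I\|_1\to2\delta$.*

*In each family, for small $\rho$, the responses are exponentially stable and their gains are uniformly bounded. For any compact subset of the basin of $x^*$ under the constant current $\delta$, they attract all solutions starting in that subset at $t=0$, once $\rho$ is small enough.*

Thus the constants in Theorem 1(b)–(d) and the orders in Theorem 1(a) and (e) cannot be improved. The following three subsections prove the theorem.

### A. High-frequency currents

Let $I=A\omega S(\omega t)$, where $S=\cos$ or $S=\operatorname{sgn}\cos$. Let $S_j$ be the $j$th zero-mean periodic primitive of $S$, and let $\overline{S_1^2}$ be the mean square of $S_1$.

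As in Ref. [4], substitute $v_I=\hat v+AS_1(\omega t)$. The averaged system is Eqs. (1) with the constant current $A^2\overline{S_1^2}$. The period map is smooth in the initial state, $A$ and $1/\omega$. It differs from the identity by $2\pi/\omega$ times the averaged vector field, up to $O(\omega^{-2})$.

For $A$ near $A_0=(\delta/\overline{S_1^2})^{1/2}$, the implicit function theorem therefore gives a periodic solution within $O(1/\omega)$ of the averaged fixed point, continuous in $A$ [16]. Since $dr_E^*/d\delta<0$, we can choose $A=A(\omega)\to A_0$ so that the mean of $r_E$ is exactly $r_E^*$.

By Eq. (14), the zero-mean periodic function $u=(r_E^*-r_E)/K$ satisfies $u^{(4)}=I+O(1)$. Four integrations give

$$
r_E^*-r_E=KA\,\omega^{-3}S_4(\omega t)+O(\omega^{-4}),\qquad
\rho\|I\|_\infty^3\to K\delta^2\,\frac{\|S_4\|_\infty}{\big(\overline{S_1^2}\big)^2}.
$$

For the square wave the last fraction is $(5\pi^4/384)/(\pi^2/12)^2=15/8$. For the sinusoid it is $4$. In that case $\sigma\sim\rho/\sqrt2$ and $\|I\|_2=\|I\|_\infty/\sqrt2$, so $\sigma\|I\|_2^3\to K\delta^2$.

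### B. Direct current with brief return pulses

The second protocol applies the constant current $\delta$ almost all the time. It returns the accumulated charge in short pulses that leave the network exactly where they found it. We design a pulse by prescribing the output and solving for the input, as in flatness-based control [17] and in shortcuts to adiabaticity [18].

Take a nonzero $\Phi\in C_c^\infty(0,1)$ with $1+\Phi''>0$, and put $X=(1+\Phi'')^{-1/2}$. In the next two displays, the constants depend on $\Phi$. For small $h$, prescribe

$$
f(t)=h^2\Phi(t/h)\quad(0\le t\le h),\qquad f(t)=0\quad(h\le t\le T).
$$

This determines $r_E$ and $v_E$. Equation (6) determines $y=1+\Phi''(s)+O(h)>0$, where $s=t/h$ and the error estimate also holds for two derivatives in $s$. Equations (5) then determine $v$ and $I$. The result is an exact solution of Eqs. (1), with ripple of order $h^2$.

Outside the pulse, the state is $x^*$ and $I=\delta$. During the pulse,

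$$
I=-\frac1{h^2}\frac{X''}X+O(h^{-1}),\qquad
\int_0^hI\,dt=-\frac Qh+O(1),\qquad
Q=\int_0^1\Big(\frac{X'}X\Big)^2ds>0. \tag{16}
$$

Choose $T=h-\delta^{-1}\int_0^hI\,dt\sim Q/(\delta h)$ and repeat with period $T$. The current is then exactly charge-balanced. For fixed $\Phi$,

$$
\|I\|_p^p\le\delta^p+Ch^{1-2p}/T\le Ch^{2-2p},\qquad q\le C/h.
$$

This proves (c). Equation (16) also gives

$$
\lim_{h\to0}\|I\|_1=2\delta\Big(1+\frac{Q_+}Q\Big),\qquad
Q_+=\int_0^1\frac{\max(-X'',0)}X\,ds. \tag{17}
$$

To prove (d), we make $Q_+/Q$ small. Let

$$
B(s)=\exp\Big[-\frac1{1-(6s-3)^2}\Big]\quad\text{on }(1/3,2/3),
$$

and let $B=0$ elsewhere. Let $\tilde B\ge0$ be smooth, symmetric about $1/2$, of integral one, and compactly supported in $(0,1/3)\cup(2/3,1)$. For $M>0$, put

$$
\Phi''=(1+MB)^{-2}-1+c_M\tilde B,\qquad c_M=\int_0^1\big[1-(1+MB)^{-2}\big]ds\in(0,\tfrac13).
$$

This function has zero integral and is symmetric about $1/2$, so its first moment also vanishes. It is therefore the second derivative of some $\Phi\in C_c^\infty(0,1)$, and $1+\Phi''>0$.

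On the middle third, $X=1+MB$, and the integrand of $Q_+$ is at most $\max(-B'',0)/B$. This ratio is bounded because $B$ is convex near the ends of its support. On the outer thirds, $X=(1+c_M\tilde B)^{-1/2}$, and the integrand is again bounded independently of $M$. Thus $Q_+\le C$, whereas

$$
Q\ge\Big(\int_0^1\frac{|X'|}X\,ds\Big)^2\ge\ln^2(1+M/e)\to\infty.
$$

Let $M\to\infty$, with $h=h(M)$ tending to zero sufficiently fast. Then $\rho\to0$, and Eq. (17) gives (d).

### C. Stability of the responses

In all four families, the state at $t=0$ tends to $x^*$, $w_E\to w_E^*$ uniformly, and

$$
\sup_t\int_t^{t+1}\big(|y-1|+|y^{-1}-1|\big)\,dt'\to0.
$$

In family (d), we ensure this through the choice of $h(M)$. The coefficients of Eqs. (15) therefore converge to their constant values in $L^1$ on intervals of any fixed length, uniformly in the position of the interval.

Choose $L$ with $\|e^{L\mathcal J}\|\le1/4$ in the coordinates $(W,Z)$. By Gronwall's inequality, for small $\rho$ the linear part of Eqs. (15) contracts by at least the factor $1/3$ over every interval of length $L$. Its propagators over shorter intervals are uniformly bounded. This bounds the gain.

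The remaining terms are quadratic, with coefficients bounded in $L^1$ on such intervals. Hence the time-$L$ maps of Eqs. (15) at least halve the norm on a ball of fixed radius. This gives exponential stability.

Finally, under the limiting equations, a compact subset of the basin enters the concentric ball of half this radius within a fixed time. By continuous dependence, it enters the full ball under Eqs. (15) when $\rho$ is small. This completes the proof of Theorem 4. ∎

## VI. Discussion

We have determined how far the protocol of Ref. [4] can be improved at a fixed stable resting state, in the limit of small ripple. No waveform saves a fixed fraction of the power at a given $\sigma$. The square wave saves $1-(15/32)^{1/3}\approx22\%$ of the peak current at a given $\rho$, and no waveform saves more. For $p<3/2$, the saving is unbounded.

The transition at $p=3/2$ comes from Lemmas 3 and 4. The variance of $v_I$ must approach $\delta$. A current of local strength $m$ can produce a squared deviation of order at most $\rho^{1/2}m^{3/2}$. Concentrating the current in time therefore pays only when the cost grows more slowly than $m^{3/2}$.

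For the parameters of Ref. [4], the bifurcation diagram computed there shows instability for $0\le\delta<\delta_H\approx2.333$ and stability just above $\delta_H$. Given this numerical input, Theorems 1, 2 and 4 show that the limiting mean absolute current, over all fixed levels held with bounded gain, has infimum $2\delta_H\approx4.67$. The sinusoid at its 130 Hz threshold uses about $15.7$, and this value grows in proportion to the frequency.

The saving has an unavoidable price. By Theorem 1(e), a bounded mean absolute current requires a charge swing of order at least $\rho^{-1/2}$, which the pulse trains of family (c) attain. If the swing is kept bounded instead, the order $\rho^{-1/3}$ of the sinusoid is optimal for the mean absolute current as well.

These results are asymptotic and concern the mean-field equations. They do not cover protocols that permit occasional large excursions of $r_E$, or target rates that tend to zero with $\rho$. The return pulses also drive $v_I$ to values of order $1/h$. How much of their advantage survives in neurons with a finite voltage range remains open.
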